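# A Direct Approximation Scheme for Best Interval Approximation on Complete Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best Interval Approximation (BIA) asks for one interval per vertex of a signed graph, so that as many edges as possible are either positive between overlapping intervals or negative between disjoint ones. Blohm, Chen, Gionis and Neumann proved that on complete signed graphs this problem has a randomised polynomial-time approximation scheme (PTAS), with no restriction on the number of distinct intervals. Their proof rounds an optimal solution and then invokes an earlier PTAS for a fixed number of intervals. We give a short proof that needs neither step. It runs the block-by-block sampling argument of Goldreich, Goldwasser and Ron directly on real intervals, and it uses no outside results beyond the inequalities of Markov, Kolmogorov and Hoeffding. On a complete signed graph with $n$ vertices, the algorithm finds a $(1-\varepsilon)$-approximation with probability at least $1-\delta$ in time $2^{O(\varepsilon^{-3}\log(2/\varepsilon))}\log^2(2/\delta)\cdot n$.

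**Keywords:** Best Interval Approximation · Signed graphs · Interval graphs · Approximation schemes · Random sampling

## 1 Introduction

A signed graph records which members of a network get along and which are in conflict. One way to explain such data is to give every member a range of acceptable opinions, and to predict a conflict exactly when two ranges have nothing in common. Blohm et al. [4] turned this idea into an optimisation problem that generalises Correlation Clustering.

*Problem 1 (Best Interval Approximation [4]).* For a signed graph $G=(V,E^+\cup E^-)$, choose an assignment $\mathcal I=(I_v)_{v\in V}$ of real intervals maximising

$$\mathsf{agree}(G,\mathcal I)=\big|\{\{u,v\}\in E^+ : I_u\cap I_v\ne\emptyset\}\big|+\big|\{\{u,v\}\in E^- : I_u\cap I_v=\emptyset\}\big|.$$

For complete signed graphs, a randomised PTAS was obtained in two stages. The first paper [4] treats solutions with a fixed number $k$ of distinct intervals. The second [5] shows that rounding an arbitrary solution to $k=O(\varepsilon^{-2})$ intervals loses little agreement, and then applies the first result.

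In this paper, we show that the passage through a fixed $k$ is unnecessary. The intervals that miss a given interval $J$ are those that end before it and those that start after it. Each group is a prefix of a sorted list, so Kolmogorov's maximal inequality shows that a small sample evaluates all choices of $J$ at once. This observation has two consequences for complete signed graphs.

- The general PTAS has a self-contained proof with two short lemmas. It involves no rounding lemma and no approximation scheme as a subroutine.
- The running time bound of [5] improves from $2^{O(\varepsilon^{-7}\log(1/(\varepsilon\delta)))}\cdot n$ to $2^{O(\varepsilon^{-3}\log(2/\varepsilon))}\log^2(2/\delta)\cdot n$.

Section 2 fixes notation and reviews earlier work. Section 3 presents the theorem and the algorithm, and Appendix A contains the complete proof.

## 2 Background

We first collect the conventions and tools that the proof needs, and then explain where its ideas come from.

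### 2.1 Preliminaries

Throughout, $G$ is a *complete* signed graph on $n\ge2$ vertices, meaning that $E^+$ and $E^-$ partition the $N=\binom n2$ vertex pairs. As usual for algorithms that read only part of a dense graph, looking up the sign of an edge, an arithmetic operation and a random draw each take unit time.

We work with nonempty *open* intervals $I_v=(\ell_v,r_v)$. This is equivalent to the closed intervals of [5]: in a finite family, closed intervals can be enlarged slightly to open ones, and open intervals shrunk slightly to closed ones, without changing which pairs meet. Our output has integer endpoints, so it suffices to report $(\ell,r)$ as $[\ell,r-\frac12]$.

Besides Markov's inequality, we use two textbook facts.

**Kolmogorov's inequality** [6, Section 2.5]. Let $X_1,\dots,X_n$ be independent random variables with mean zero and $\sum_j\operatorname{Var}X_j\le\sigma^2$. Then $Z=\max_{0\le j\le n}|X_1+\dots+X_j|$ satisfies $\Pr[Z\ge t]\le\sigma^2/t^2$ for all $t>0$. In particular,

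$$\mathbb E[Z]\le\int_0^\infty\min\{1,\sigma^2/t^2\}\,dt=2\sigma. \tag{1}$$

**Hoeffding's inequality** [11]. The average of $q$ independent random variables with values in $[0,1]$ differs from its expectation by more than $t$ with probability at most $2e^{-2qt^2}$.

### 2.2 Best Interval Approximation

Let $\mathsf{OPT}(G)$ be the largest possible agreement. Identical intervals satisfy all positive edges, and pairwise disjoint intervals satisfy all negative edges. Hence

$$\mathsf{OPT}(G)\ge N/2\ge n^2/8. \tag{2}$$

The result that we reprove is the following.

**Theorem 1 (Blohm et al. [5, Theorem 2]).** *Given a complete signed graph $G$ and $\varepsilon,\delta\in(0,1)$, an assignment with agreement at least $(1-\varepsilon)\mathsf{OPT}(G)$ can be found with probability at least $1-\delta$ in time $2^{O(\varepsilon^{-7}\log(1/(\varepsilon\delta)))}\cdot n$.*

Put $w_{uv}=1$ for negative edges, $w_{uv}=-1$ for positive edges, and $w_{vv}=0$. Then

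$$\mathsf{agree}(G,\mathcal I)=|E^+|+\sum_{\{u,v\}}w_{uv}\,\mathbb 1(I_u\cap I_v=\emptyset).$$

If $\mathcal A=(A_u)_{u\in S}$ assigns intervals to a set $S\subseteq V$, we define the *score* of an interval $J$ for a vertex $v$ by

$$\mathsf{score}_v(J,\mathcal A)=\sum_{u\in S}w_{uv}\,\mathbb 1(A_u\cap J=\emptyset).$$

In a full assignment $\mathcal I$, moving the single vertex $v$ to $J$ therefore changes the agreement by exactly

$$\mathsf{score}_v(J,\mathcal I)-\mathsf{score}_v(I_v,\mathcal I). \tag{3}$$

### 2.3 Related Work

Trying all labellings of a small random sample is a classical approach to dense problems, due to Arora, Karger and Karpinski [1] and Fernandez de la Vega [8]. We follow the version of Goldreich, Goldwasser and Ron [10]. They split the vertices into blocks, place each block greedily against a fresh sample, and compare the resulting solutions on random pairs. Their analysis modifies an optimal solution one block at a time. Our algorithm and analysis take this entire outline from them. Bansal, Blum and Chawla [2] and Giotis and Guruswami [9] used the same method for Correlation Clustering.

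The closest work is that of Blohm et al. [4,5], who reach Theorem 1 by first making the set of intervals finite. After their rounding step, BIA is a dense constraint satisfaction problem with $O(\varepsilon^{-2})$ labels. One could therefore also finish with the schemes of Mathieu and Schudy [12] or Yaroslavtsev [13]. That route gives an exponent of $O(\varepsilon^{-2}\log(1/\varepsilon))$, which is smaller than ours, but it rests on both the rounding lemma and a considerably longer martingale analysis. Our aim is a short complete proof. We obtain it by replacing the usual union bound over a finite set of labels with a maximal inequality.

The individual ingredients are standard. Lemma 1 is a signed form of the uniform convergence of empirical distribution functions, as in Dvoretzky, Kiefer and Wolfowitz [7]. It is also well known that the sets of intervals lying to one side of a point are nested, and that endpoints may be replaced by their ranks. Both facts appear, for example, in the work of Bao and Kannan [3] on testing interval graphs.

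## 3 A Direct PTAS on Complete Graphs

We prove Theorem 1 in the following form.

**Theorem 2.** *Let $G$ be a complete signed graph and let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns an assignment $\mathcal I$ with $\mathsf{agree}(G,\mathcal I)\ge(1-\varepsilon)\mathsf{OPT}(G)$. It always runs in time $2^{O(\varepsilon^{-3}\log(2/\varepsilon))}\log^2(2/\delta)\cdot n$.*

Set

$$m=\lceil 328/\varepsilon\rceil,\qquad p=\min\{1,m^2/n\},\qquad M=8m^3+1,$$

and split $V$ arbitrarily into blocks $V_1,\dots,V_m$ of size at most $\lceil n/m\rceil$, some possibly empty. A *sample* is a random set that contains each vertex independently with probability $p$.

**Seeds.** A *seed* for samples $S_1,\dots,S_m$ is a tuple $(\mathcal A_1,\dots,\mathcal A_m)$ in which $\mathcal A_i$ assigns a subinterval of $(0,M)$ to each vertex of $S_i$. A vertex in several samples may receive a different interval in each. The seed is *integral* if all its endpoints are integers.

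**Extensions.** Let $P_i$ consist of $0$, $M$ and the endpoints used by $\mathcal A_i$. The *extension* of the seed gives every $v\in V_i$, sampled or not, its *best response* to $\mathcal A_i$. This is the interval $(a,b)$ with $a<b$ in $P_i$ that maximises $\mathsf{score}_v((a,b),\mathcal A_i)$. Ties go to the smallest $a$, and then to the smallest $b$.

> **Algorithm 1: Sample and Extend**
>
> **Input:** Complete signed graph $G$, parameters $\varepsilon,\delta$
> **Output:** Interval assignment
>
> 1. Let $R=\lceil\log_2(2/\delta)\rceil$, $K=R\,M^{8m^3}$ and $q=\lceil m^2\ln(4K/\delta)\rceil$.
> 2. Repeat $R$ times: draw independent samples $S_1,\dots,S_m$, and if $\sum_i|S_i|\le4m^3$, record the extension of every integral seed as a *candidate*.
> 3. Draw $q$ edges independently and uniformly. Return a candidate that satisfies the most draws, or any assignment if there is no candidate.

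*Proof (sketch).* A sample estimates the scores of all intervals for a vertex simultaneously, with expected error $O(n/m)$ (Lemma 1). Start from an optimal assignment and, for $i=1,\dots,m$, move the vertices of $V_i$ to their best responses to the intervals that $S_i$ holds at the start of that round. Each move loses $O(n/m)$ in expectation, and the final assignment is the extension of a seed. Since only the order of the endpoints matters, this seed can be made integral at no cost (Lemma 2). Step 3 then picks a nearly best candidate. Appendix A gives all details.

## 4 Conclusion

On complete signed graphs, BIA can be approximated without first restricting the number of intervals. The proof uses two properties of intervals: those that miss a given interval form two prefixes, and overlaps depend only on the order of the endpoints. The first makes sampling accurate, and the second makes the search finite. The error is additive in $n^2$, so the argument does not settle the question of Blohm et al. [5] about nontrivial approximations on arbitrary signed graphs.

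## A Omitted proofs from Section 3

**Theorem 2 (restated).** *On a complete signed graph $G$, and for $\varepsilon,\delta\in(0,1)$, Algorithm 1 achieves agreement at least $(1-\varepsilon)\mathsf{OPT}(G)$ with probability at least $1-\delta$, in time $2^{O(\varepsilon^{-3}\log(2/\varepsilon))}\log^2(2/\delta)\cdot n$.*

We begin by showing that one sample evaluates every interval for a given vertex.

**Lemma 1 (Sampling).** *Fix an assignment $\mathcal I$ and a vertex $v$. For a sample $S$, let*

$$\mathsf{err}_v(\mathcal I,S)=\max_J\Big|\tfrac1p\,\mathsf{score}_v(J,\mathcal I|_S)-\mathsf{score}_v(J,\mathcal I)\Big|,$$

*where $J$ ranges over all nonempty open intervals. Then $\mathbb E[\mathsf{err}_v(\mathcal I,S)]\le4n/m$.*

*Proof.* The variables $X_u=\big(\frac1p\mathbb 1(u\in S)-1\big)w_{uv}$, for $u\in V$, are independent and have mean zero. Their variances sum to at most $n(1-p)/p\le(n/m)^2$. For $J=(a,b)$, the difference inside the absolute value equals

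$$\sum_{u:\ r_u\le a}X_u+\sum_{u:\ \ell_u\ge b}X_u .$$

The first sum runs over a prefix of $V$ sorted by increasing right endpoint. The second runs over a prefix of $V$ sorted by decreasing left endpoint. Neither order depends on $J$ or $S$. By (1), the largest absolute prefix sum in each order has expectation at most $2n/m$. $\square$

Next, we show that each repetition of Step 2 is likely to record a good candidate.

**Lemma 2 (Good seed).** *Let $S_1,\dots,S_m$ be independent samples. With probability at least $1/2$, we have $\sum_i|S_i|\le4m^3$ and some integral seed has an extension with agreement at least $\mathsf{OPT}(G)-40n^2/m$.*

*Proof.* Fix an optimal assignment $\mathcal I^0$, shifted and scaled to lie in $(0,M)$. For $i=1,\dots,m$, let $\mathcal A_i=\mathcal I^{i-1}|_{S_i}$, and obtain $\mathcal I^i$ from $\mathcal I^{i-1}$ by moving the vertices of $V_i$, one at a time, to their best responses to $\mathcal A_i$. Then $\mathcal I^m$ is the extension of the seed $(\mathcal A_1,\dots,\mathcal A_m)$.

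*Each move loses little.* Consider the move of $v\in V_i$. Its best response maximises $\mathsf{score}_v(\cdot,\mathcal A_i)$ over *all* subintervals $(a,b)$ of $(0,M)$. Indeed, replacing $(a,b)$ by the smallest open interval that contains it and has endpoints in $P_i$ changes none of the conditions $r\le a$ and $\ell\ge b$ for intervals $(\ell,r)$ of $\mathcal A_i$. So against $\mathcal A_i$, the new interval of $v$ scores at least as much as the old one.

Let $\mathcal I$ be the assignment just before the move. It differs from $\mathcal I^{i-1}$ on at most $|V_i|-1\le n/m$ vertices, and each of them affects a score by at most $1$. Hence, for every $J$,

$$\Big|\tfrac1p\,\mathsf{score}_v(J,\mathcal A_i)-\mathsf{score}_v(J,\mathcal I)\Big|\le \mathsf{err}_v(\mathcal I^{i-1},S_i)+\frac nm .$$

Apply this bound to the old and the new interval of $v$. By (3), the move lowers the agreement by at most $2\,\mathsf{err}_v(\mathcal I^{i-1},S_i)+2n/m$.

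The assignment $\mathcal I^{i-1}$ is determined by $S_1,\dots,S_{i-1}$, so it is independent of $S_i$. By Lemma 1, the expected loss of the move is thus at most $10n/m$. Summing over all $n$ moves gives

$$\mathbb E\big[\mathsf{OPT}(G)-\mathsf{agree}(G,\mathcal I^m)\big]\le10n^2/m .$$

Also $\mathbb E\big[\sum_i|S_i|\big]=mpn\le m^3$. Both random variables are nonnegative. By Markov's inequality, each exceeds four times its bound with probability at most $1/4$. So with probability at least $1/2$,

$$\sum_i|S_i|\le4m^3\qquad\text{and}\qquad\mathsf{agree}(G,\mathcal I^m)\ge\mathsf{OPT}(G)-40n^2/m .$$

*The seed can be made integral.* In this event, the seed has at most $8m^3=M-1$ distinct endpoints strictly between $0$ and $M$. Renumber them $1,2,\dots$ in increasing order, and keep $0$ and $M$ fixed. Overlaps, scores and the tie-breaking rule depend only on the order of these points. The extension of the resulting integral seed is therefore $\mathcal I^m$ with its endpoints renumbered, and it has the same agreement. $\square$

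*Proof (of Theorem 2).* By Lemma 2, with probability at least $1-2^{-R}\ge1-\delta/2$, some candidate has agreement at least $\mathsf{OPT}(G)-40n^2/m$.

Each recorded seed consists of at most $4m^3$ intervals, with at most $M^2$ choices for each. Hence there are at most $K$ candidates. Condition on them. For any one candidate $\mathcal I$, Hoeffding's inequality shows that the fraction of draws it satisfies in Step 3 is within $1/m$ of $\mathsf{agree}(G,\mathcal I)/N$, except with probability at most $2e^{-2q/m^2}\le\delta/(2K)$. With probability at least $1-\delta/2$, this holds for all candidates. The agreement of the returned candidate is then within $2N/m\le n^2/m$ of the best one.

Altogether, with probability at least $1-\delta$, the output has agreement at least

$$\mathsf{OPT}(G)-\frac{41n^2}{m}\ \ge\ \mathsf{OPT}(G)-\frac{\varepsilon n^2}{8}\ \ge\ (1-\varepsilon)\,\mathsf{OPT}(G),$$

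where the last inequality is (2).

It remains to bound the running time. Drawing the samples takes time $O(Rmn)$. A best response is found by scoring at most $M^2$ intervals against fewer than $M$ sampled vertices. The total time is therefore

$$O\big(K(M^3n+q)\big)=2^{O(\varepsilon^{-3}\log(2/\varepsilon))}\log^2(2/\delta)\cdot n .$$

This is within the bound of Theorem 1, which follows as well. $\square$
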